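# A Sharp Worst-Case Identifiability Law for Convolutive Bilinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choudhary and Mitra bounded the probability that a random input to a bilinear map is unidentifiable in terms of the metric entropy of the map's rank two null space. We determine how far their Bernoulli scaling law can be improved for *convolutive* maps, whose outputs are filtered sums of linear convolutions of a fixed number of unknown signals of common length $n$. For every fixed nondegenerate map of this kind, noiseless observations identify symmetric Bernoulli inputs among all scaled sign signals, up to the signed permutations of the signals that preserve the map, except with probability at most $(3/4)^{n-o(n)}$. No entropy hypothesis is needed. An explicit map with six inputs fails with probability at least $(3/4)^n$, so the base $3/4$ is optimal. We also obtain exponential decay for i.i.d. inputs over any finite alphabet, up to permutation, scaling and delay. The main tool is a covering theorem: the finite-alphabet solutions of any system of convolution equations of bounded degree, in a fixed number of unknown signals, lie in $\exp(O(n^{1-c}))$ affine families of solutions.

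## I. Introduction

Consider recovering four signals of length $n$ from the single observation
$$x_1\star y_1+x_2\star y_2. \tag{1}$$
There are $4n$ unknowns and $2n-1$ equations, so real signals cannot be identified. For signals with entries $\pm1$, counting leaves room for uniqueness. Proving it is harder than for one convolution, because factoring the observed polynomial does not reveal the summands.

Choudhary and Mitra [1] gave a framework that covers all bilinear maps. For symmetric Bernoulli inputs with $rn$ samples in total, their Theorem 4 bounds the failure probability by
$$16\exp\big[\eta-rn(1-\delta)/4\big]. \tag{2}$$
Here $\eta$ is a metric entropy of the rank two null space of the lifted map, restricted by the prior, and $\delta\in(0,1)$ depends on the covering radius. The restricted rank one null space is assumed to be trivial. The bound says nothing until $\eta$ has been estimated, and the rank one assumption already fails for (1).

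We ask for the best law that holds with no knowledge of the null space, and we find it for time-invariant maps.

### A. Contributions

1. We describe the finite-alphabet solutions of any system of convolution equations of bounded degree in a fixed number of signals. They lie in subexponentially many affine families of solutions (Theorem 1). As many as $2^{\sqrt n}$ families can be necessary (Proposition 1).
2. For every fixed nondegenerate convolutive bilinear map with Bernoulli inputs of length $n$, we bound the probability of an ambiguity, other than a symmetry of the map, by $(3/4)^{n-o(n)}$ (Theorem 2). Theorem 3 gives an exponential bound for every finite alphabet.
3. We construct a map that meets the rank one assumption of [1], has only the global sign symmetry, and fails with probability at least $(3/4)^n$ (Theorem 4).

All results concern uniqueness from complete, noiseless observations. We give no efficient recovery algorithm.

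### B. Related Work

The ambiguities of one real convolution are studied in [2]. Essentially optimal identifiability conditions under generic subspace or sparsity priors appear in [3], [4]. Sums such as (1) are treated in [5] under random subspace priors. These results need at least about as many observations as unknown parameters. Behr and Munk [6] use a finite alphabet to separate several sources from one mixture, but their mixing has no memory.

For one convolution of integer signals, identifiability follows from irreducibility of random polynomials [7], [8]. Kogler [9] recently proved that a random $0/1$ polynomial with both end coefficients equal to one is irreducible with probability $1-O(n^{-1/2})$. He also proved an exponential bound for ambiguity of its autocorrelation. These routes to uniqueness rest on unique factorization and do not apply to sums of products.

Theorem 1 belongs with the function field analogues [11], [12] of the Bombieri–Pila theorem [10]. For an irreducible curve of degree $d$, Cluckers, Comte and Loeser [11] show that the polynomial points of degree less than $n$ form a set of dimension at most $\lceil n/d\rceil$. The corresponding counts over finite fields are exponential in $n/d$. With coefficients in a fixed finite subset of $\mathbb C$, Theorem 1 gives a subexponential count on every variety that contains no line. We know of no earlier result of this generality.

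Several ingredients have precedents. Melo and Winter [13] found the constant $3/4$ for linear maps between hypercubes, and Lemma 1(a) is a version for filters with memory. Our coefficient-by-coefficient count in Lemma 3 is inspired by work of Dufresnoy and Pisot [14] and Cantor [15] on integer power series. Lemma 4 uses Babai's nearest plane rounding [16]. Its passage to a dense sublattice was suggested by the reverse Minkowski theorem [17], although that theorem is not used.

### C. Organization, Reading Guide and Notation

Section II defines the model, Section III states the results, and Section IV discusses them. Proofs are in the appendices. Appendices A and B contain the main argument, and the others can be read independently of them.

We identify a signal $u$ with the polynomial $\sum_t u[t]z^t$, so that convolution is multiplication. For a finite set $\mathcal A\subset\mathbb C$, let $\mathcal A_n$ be the set of polynomials $\sum_{t<n}u[t]z^t$ with all $n$ coefficients in $\mathcal A$. Put $\mathcal B=\{-1,1\}$ and $\mathbb K=\mathbb C(z)$. The order of vanishing at $z=0$ is written $\operatorname{ord}$, and $e_j$ is a standard basis vector. Logarithms are natural.

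## II. System Model

### A. Convolutive Bilinear Maps

**Definition 1.** A *convolutive bilinear map* takes $x=(x_1,\dots,x_{r_1})$ and $y=(y_1,\dots,y_{r_2})$ to finitely many outputs
$$S(x,y)_k=\sum_{i,j}h_{ijk}\,x_iy_j,\qquad h_{ijk}\in\mathbb C[z].$$
It is *nondegenerate* if $S(x,\cdot)\ne0$ for every nonzero $x\in\mathbb K^{r_1}$, and $S(\cdot,y)\ne0$ for every nonzero $y\in\mathbb K^{r_2}$.

Write $s=(x,y)$ and $r=r_1+r_2$. Expanding by bilinearity shows that a nondegenerate map satisfies
$$S(s+u)=S(s)\ \text{ for all }s\in\mathbb K^r\quad\Longrightarrow\quad u=0. \tag{3}$$

Nondegenerate examples include blind deconvolution, blind demixing $\sum_jx_jy_j$ with any fixed number of terms, and the product of two polynomial matrices.

### B. Identifiability Definition

Let $G_S$ be the group of $r\times r$ signed permutation matrices $T$ with $S\circ T=S$. No observation can distinguish $s$ from $Ts$. For (1), the group is generated by exchanging the two pairs, swapping the members of a pair, and negating a pair.

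**Definition 2.** An input $s\in\mathcal B_n^r$ is *identifiable* if
$$S(s)=\lambda S(s'),\qquad s'\in\mathcal B_n^r,\quad\lambda\ge0,$$
implies $\lambda=1$ and $s'\in G_Ss$. Let $P_n(S)$ be the probability that a uniformly random $s\in\mathcal B_n^r$ is not identifiable.

The gain $\lambda$ accounts for the conic prior of [1]. A negative gain can be absorbed into $x'$. When $G_S=\{\pm I\}$, Definition 2 is the notion of identifiability used in [1] for the Bernoulli prior.

## III. Identifiability Results

### A. Deterministic Structure of the Ambiguities

**Theorem 1.** *Fix integers $r,D\ge1$ and a finite set $\mathcal A\subset\mathbb C$ that generates an additive group of rank $k\ge1$. Fix $0<c<2^{1-D}/(rk+1)$. There is a constant $C$ with the following property. If $X\subseteq\mathbb K^r$ is the zero set of any family of polynomials of degree at most $D$ over $\mathbb K$, then $X\cap\mathcal A_n^r$ is covered by at most*
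$$\exp(Cn^{1-c})$$
*affine $\mathbb K$-subspaces, each contained in $X$. If the equations are homogeneous, the subspaces can be taken to be linear.*

*Proof:* Appendices A and B. ∎

After stacking samples into vectors, a solution of $S(s)=S(s')$ gives the matrix $xy^T-x'y'^T$ in the rank two null space of [1]. Theorem 1 therefore describes that null space under a finite-alphabet prior. It may have exponentially many elements, but subexponentially many linear families account for all of them.

**Proposition 1.** *Let $n$ be a perfect square and let $X=\{(x,y,x',y'):xy=x'y'\}$. Covering $X\cap\mathcal B_n^4$ by affine subspaces contained in $X$ requires at least $2^{\sqrt n}$ subspaces.*

*Proof:* Appendix C. ∎

### B. Random Signals Through a Fixed Filter

For a row vector $\rho\in\mathbb K^r$, write $\rho s=\sum_j\rho_js_j$.

**Lemma 1.** *Let $|\mathcal A|\ge2$. Let the samples of $s\in\mathcal A_n^r$ be i.i.d., with each symbol having probability at least $p>0$.*

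*(a) If the samples are uniform on $\mathcal B$ and $\rho$ is not of the form $\pm e_j$, then $\Pr(\rho s\in\mathcal B_n)\le(3/4)^n$.*

*(b) If $\rho$ is not of the form $az^ve_j$ with $a\in\mathbb C$ and $v\in\mathbb Z$, then $\Pr(\rho s\in\mathcal A_n)\le(1-p^2/2)^{n/2}$.*

*Proof:* Appendix D. ∎

### C. Random Instance Identifiability

**Theorem 2.** *Fix a nondegenerate convolutive bilinear map $S$ with $r$ inputs, and fix $0<c<1/(4r+2)$. There is a constant $C=C(S,c)$ such that, for all $n$,*
$$P_n(S)\le(3/4)^n\exp(Cn^{1-c}).$$

**Theorem 3.** *Let $S$ be a nondegenerate convolutive bilinear map, and let $s\in\mathcal A_n^r$ be as in Lemma 1. Except with probability at most*
$$(1-p^2/2)^{n/2}\exp(Cn^{1-c}),$$
*every $s'\in\mathcal A_n^r$ with $S(s')=S(s)$ is obtained from $s$ by a permutation, scaling and delay of the signals that preserves $S$. The constants $C,c>0$ depend only on $r$ and $\mathcal A$.*

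*Proof of Theorems 2 and 3:* Appendix E. ∎

### D. A Matching Lower Bound

**Theorem 4.** *The map*
$$S_*(x,y)=\big(x_2y_1,\ \ x_3y_1,\ \ x_4y_2,\ \ (2x_1+x_2+x_3)y_2\big)$$
*is nondegenerate, has $G_{S_*}=\{\pm I\}$, and has a trivial restricted rank one null space in the sense of [1, Theorem 4]. For every $n$,*
$$P_n(S_*)\ge(3/4)^n.$$
*Maps with all these properties exist for every $r_1\ge4$ and $r_2\ge2$.*

*Proof:* Appendix F. ∎

Theorems 2 and 4 together give the worst-case law.

**Corollary 1.** *For $r_1\ge4$ and $r_2\ge2$,*
$$\max_S\ \limsup_{n\to\infty}P_n(S)^{1/n}=\frac34,$$
*where $S$ ranges over nondegenerate convolutive bilinear maps with $r_1$ and $r_2$ inputs.*

## IV. Discussion

### A. Comparison with the Bernoulli Scaling Law

The negative term in (2) grows with the number $r$ of signals, while the true worst-case exponent stays at $\log(4/3)$ per time step. For the maps of Theorem 4, the entropy in (2) must therefore satisfy
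$$\eta\ge rn(1-\delta)/4-n\log(4/3)-\log16.$$
In the other direction, Theorem 2 shows that no amount of null space entropy pushes the exponent of a nondegenerate convolutive map below $\log(4/3)$.

### B. The Role of the Hypotheses

Nondegeneracy cannot be dropped. For $(x_1+x_2)y$, the samples of $x_1$ and $x_2$ can be exchanged separately at each time.

Time invariance cannot be dropped either. The nondegenerate form $\sum_{t<n}(t+1)x[t]y[t]$ takes $O(n^2)$ values on sign vectors. A signed permutation of the samples that preserves the form also preserves each product $x[t]y[t]$, so each orbit has at most $2^n$ points. Hence only $O(n^22^n)$ of the $4^n$ inputs are determined up to these symmetries.

### C. Why Theorem 1 Holds

The differences within a cluster of solutions generate a module over $\mathbb Q[z]$. Appendix A shows that the short integer vectors of any such module occupy few cosets of a submodule, its *core*, and that only subexponentially many cores exist. Many clusters therefore share a core, and so share approximate tangent directions. Appendix B shows that this forces the equations to vanish on the whole affine hull of some large cluster.

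## V. Conclusions

For nondegenerate convolutive maps, the Bernoulli scaling law of [1] can be replaced by one with no null space hypothesis, and the optimal base is $3/4$. The subexponential term remains open. Proposition 1 shows that Theorem 1 cannot hold in general with $c>1/2$, and our value of $c$ is smaller than that. Unequal signal lengths and noisy observations also remain to be treated.

## Appendix A: Separated Subspaces and Cores

We use Minkowski's second theorem [18]: the product of the successive minima of a Euclidean lattice of rank $k$ is at most a constant $C_k$ times its covolume.

Let $E=\mathbb Q[z]^r$, with the Euclidean inner product on coefficients. Let $E_{\mathbb Z}=\mathbb Z[z]^r$, and let $E_t$ be the subspace of vectors of degree less than $t$. Multiplication by $z$ is an isometry. Its adjoint is the contraction $\sigma u=(u-u[0])/z$. The orthogonal projection onto a subspace $U$ is written $\Pi_U$.

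Fix $K\ge1$, let $N\ge2$ be an integer, and put
$$H=N^{1/(2r+2)}.$$
Call a nonempty finite subset of $E_{\mathbb Z}$ *short* if its squared diameter is at most $KN$. Implied constants in this appendix depend only on $r$ and $K$.

A finite-dimensional $\mathbb Q$-subspace $W\subset E$ is *invariant* if $\sigma W\subseteq W$. It is *separated* if
$$\operatorname{dist}(u,W)\ge1/H\qquad\text{for all }u\in E_{\mathbb Z}\setminus W.$$
Each $E_t$ is separated, and any intersection of separated subspaces is separated. Put
$$W^+=\sigma^{-1}W=E_1\oplus zW,\qquad\text{so that}\quad(W^+)^\perp=zW^\perp.$$
If $W$ is separated, so is $W^+$, because $\operatorname{dist}(u,W^+)\ge\operatorname{dist}(\sigma u,W)$. If $W$ is invariant, then $W\subseteq W^+$ and $W^+$ is invariant.

**Lemma 2.** *Let $W$ be separated and invariant, and let $\Lambda(W)$ be the projection of $W^+\cap E_{\mathbb Z}$ onto $W^\perp$. Then $\Lambda(W)$ is a lattice of rank $r$ and covolume one. Its nonzero vectors have length at least $1/H$, and it contains $r$ independent vectors of length $O(H^{r-1})$.*

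*Proof:* The orthogonal decomposition $W^+\cap E_{\mathbb Z}=\mathbb Z^r\oplus z(W\cap E_{\mathbb Z})$ shows that $W^+\cap E_{\mathbb Z}$ and $W\cap E_{\mathbb Z}$ have equal covolumes. The covolume of the projection is their ratio. Separation gives the lower bound on lengths, and Minkowski's theorem gives the last assertion. ∎

**Lemma 3.** *The number of separated invariant subspaces of $E_N$ is at most $\exp(O(H^{2r}\log^2N))$.*

*Proof:* Let $W$ be such a subspace. The spaces $W_t=W\cap E_t$ are separated and invariant, and $W_t\subseteq W_{t+1}\subseteq W_t^+$. For $0\le t<N$, put
$$U_t=W_{t+1}\cap W_t^\perp,\qquad\Gamma_t=U_t\cap\Lambda(W_t).$$
Then $\Gamma_t$ is the projection of $W_{t+1}\cap E_{\mathbb Z}$ onto $W_t^\perp$. Let $k_t\le r$ be its rank and $\nu_t$ its covolume, with $\nu_t=1$ if $k_t=0$. We encode $W$ by revealing $U_0,U_1,\dots$ in order.

*Step 1: there are few choices at each time.* Taking the coefficient of $z^t$ is a contraction that maps $\Gamma_t$ injectively into $\mathbb Z^r$. Hence $\nu_t\ge1$, and nonzero vectors of $\Gamma_t$ have length at least one.

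The projection of $\Lambda(W_t)$ onto $W_{t+1}^\perp$ has rank $r-k_t$ and covolume $1/\nu_t$. Its nonzero vectors have length at least $1/H$, because $W_{t+1}$ is separated. Minkowski's theorem gives
$$1\le\nu_t=O(H^{r-1}). \tag{4}$$
Applied to $\Gamma_t$, the same theorem shows that $U_t$ is spanned by vectors of $\Gamma_t$ of length at most $R$, for a fixed $R=O(H^{r-1})$.

By volume packing, $\Lambda(W_t)$ has at most $(2RH+1)^r$ vectors of length at most $R$. So, given $W_t$, there are at most $N^{O(1)}$ possibilities for $U_t$.

*Step 2: distinct choices are far apart.* Let $U\ne U'$ be two possibilities of equal dimension for the same $W_t$. Some spanning vector $u$ of $U$ from Step 1 lies outside $U'$. Modulo $W_t$, it equals an integer vector outside the separated space $W_t\oplus U'$. Thus $\operatorname{dist}(u,U')\ge1/H$, and in operator norm
$$\|\Pi_U-\Pi_{U'}\|\ge\frac1{RH}. \tag{5}$$

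*Step 3: most choices are predictable.* Let $t\ge1$. We have $\sigma W_{t+1}\subseteq W_t$ and $\sigma W_t\subseteq W_{t-1}$, so the map $\Pi_{U_{t-1}}\sigma$ sends $\Gamma_t$ into $\Gamma_{t-1}$. It preserves the top coefficient and is therefore injective. In particular, $k_t\le k_{t-1}$.

Suppose $k_t=k_{t-1}$, and put $g_t=\|\Pi_{U_t}-\Pi_{zU_{t-1}}\|$. This is the sine of the largest principal angle between the two spaces. The projection $\Pi_{zU_{t-1}}=z\Pi_{U_{t-1}}\sigma$ therefore multiplies volumes in $U_t$ by at most $(1-g_t^2)^{1/2}$. It maps $\Gamma_t$ onto a full-rank sublattice of $z\Gamma_{t-1}$. Hence $\nu_t(1-g_t^2)^{1/2}\ge\nu_{t-1}$, which gives
$$g_t^2\le2\log(\nu_t/\nu_{t-1}).$$
The sequence $k_t$ has at most $r+1$ constant stretches. Telescoping over each one and using (4), we get $\sum g_t^2=O(\log N)$.

Call $t$ *irregular* if $t=0$, or $k_t<k_{t-1}$, or $g_t\ge1/(2RH)$. There are $O(H^{2r}\log N)$ irregular times. At every other time, (5) shows that $U_t$ is the only possibility of dimension $k_{t-1}$ at distance less than $1/(2RH)$ from $zU_{t-1}$.

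Thus $W$ is determined by its irregular times and the choices made at them. Each time and each choice has $N^{O(1)}$ possible values. ∎

Now let $M$ be a $\mathbb Q[z]$-module with $z^NE\subseteq M\subseteq E$. Then $W=M^\perp$ is an invariant subspace of $E_N$, and $M=W^\perp$. Let $\overline W\subseteq E_N$ be the smallest separated subspace containing $W$. The space $\sigma^{-1}\overline W$ is separated and contains $W$, so it contains $\overline W$. Hence $\overline W$ is invariant. Define the *core* of $M$ by
$$M^\circ=\overline W^{\,\perp}.$$
It is a module with $z^NE\subseteq M^\circ\subseteq M$.

**Lemma 4.** *There is a number $\alpha=O(N^{r/(r+1)}\log^2N)$ such that the following hold.*

*(a) As $M$ varies, at most $e^\alpha$ different cores occur.*

*(b) For every integer $L\ge0$, a short set contained in one coset of $M$ meets at most $\exp(\alpha+O(L\log N))$ cosets of $z^LM^\circ$.*

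*Proof:* Part (a) follows from Lemma 3, since $H^{2r}=N^{r/(r+1)}$.

For (b), first take $L=0$. Translate the set by one of its points, so that its elements $x$ lie in $M\cap E_{\mathbb Z}$ and satisfy $\|x\|^2\le KN$.

Start from $V_0=W$. While $V_{j-1}$ is not separated, choose an integer vector $u_j\notin V_{j-1}$ at distance less than $1/H$ from it, and put $V_j=V_{j-1}+\mathbb Qu_j$. By induction and the separation of $\overline W$, every $u_j$ lies in $\overline W$. The process therefore ends at $\overline W$, after at most $rN$ steps.

Write $u_j=p_j+q_j$ with $p_j\in V_{j-1}$ and $q_j\perp V_{j-1}$. The vectors $q_j$ are mutually orthogonal and have length less than $1/H$. Since $x\perp W$, the number $\langle x,p_j\rangle$ is determined by $\langle x,u_1\rangle,\dots,\langle x,u_{j-1}\rangle$. Define integers
$$m_j=\langle x,u_j\rangle-\operatorname{round}\langle x,p_j\rangle,$$
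with a fixed rule for ties. The sequence $(m_j)$ determines all the $\langle x,u_j\rangle$, and hence the coset of $x$ modulo $M^\circ$.

Because $\langle x,u_j\rangle$ is an integer, the rounding error is at most $|\langle x,q_j\rangle|$. So $|m_j|\le2|\langle x,q_j\rangle|$, and Bessel's inequality gives
$$\sum_j|m_j|\le\sum_jm_j^2\le4KN/H^2=4KN^{r/(r+1)}.$$
There are at most $(2rN+1)^{4KN/H^2}$ such sequences. This is at most $e^\alpha$ for a suitable $\alpha$.

For general $L$, consider a short set inside one coset of $V^\perp$, where $V$ is separated and invariant. Translate it by one of its points. The inner products of its elements with the $r$ vectors of Lemma 2 are then integers of size $N^{O(1)}$. They determine the coset modulo $(V^+)^\perp=zV^\perp$, so the set meets $N^{O(1)}$ such cosets. Apply this $L$ times, with $V=\overline W,\ \overline W^+,\dots$. ∎

## Appendix B: Proof of Theorem 1

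For a short set $A$, let $M(A)$ be the $\mathbb Q[z]$-module generated by $A-A$ and $z^NE$. Let $\langle A\rangle$ be the coset of $M(A)$ that contains $A$. For a family $\mathcal F$ of polynomials in $r$ variables over $\mathbb Q[z]$, and a set $B\subseteq E$, put
$$\operatorname{ord}(\mathcal F,B)=\min\{\operatorname{ord}f(x):f\in\mathcal F,\ x\in B\}.$$

Write $f(x+y)=\sum_kf_k(x;y)$, where $f_k$ is homogeneous of degree $k$ in $y$. For any module $M$,
$$\operatorname{ord}(f,x+M)\ge b\quad\Longrightarrow\quad\operatorname{ord}f_k(x;y)\ge b\ \text{ for all }k\text{ and all }y\in M. \tag{6}$$
To see this, replace $y$ by $ty$ with $t\in\mathbb Q$ and interpolate in $t$.

**Lemma 5.** *Fix $r,K,D$ and $0<c<2^{1-D}/(r+1)$. There is a number $\gamma_D=O(N^{1-c})$ with the following property. Let $A$ be short, let $\mathcal F$ consist of polynomials of degree at most $D$, and suppose $\operatorname{ord}(\mathcal F,A)\ge b$ for an integer $0\le b\le N$. Then some $A^*\subseteq A$ satisfies*
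$$|A^*|\ge e^{-\gamma_D}|A|,\qquad\operatorname{ord}(\mathcal F,\langle A^*\rangle)\ge b.$$

*Proof:* For $D=1$, take $A^*=A$ and $\gamma_1=0$. For $D\ge2$ we use induction, with the parameters
$$\kappa=\alpha+\gamma_{D-1}+\log(2N),\qquad\mu=\sqrt{\kappa/N},\qquad\ell=\lceil\kappa/\mu\rceil,\qquad L=D\ell+1.$$

Call a short set $B$ *robust* if it maximizes
$$\log|B'|-\mu\dim_{\mathbb Q}\big(M(B')/z^NE\big)$$
among its nonempty subsets $B'$. The dimension is at most $rN$. Choosing a maximizer therefore shows that every short set has a robust subset of relative size at least $e^{-\mu rN}$.

If $B$ is robust, then
$$B'\subseteq B,\quad|B'|\ge e^{-\kappa}|B|\quad\Longrightarrow\quad z^\ell M(B)\subseteq M(B'). \tag{7}$$
Indeed, $M(B)/M(B')$ has dimension at most $\kappa/\mu\le\ell$, and $z$ acts nilpotently on it.

*Step 1: form clusters.* Choose a robust $A_0\subseteq A$ of relative size at least $e^{-\mu rN}$, and put $M=M(A_0)$. By Lemma 4(b), $A_0$ meets at most $J=\exp(\alpha+O(L\log N))$ cosets of $z^LM$.

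While at least half of $A_0$ remains, take the remaining points in the most populated coset and remove a robust subset of them, of relative size at least $e^{-\mu rN}$. This produces disjoint robust sets $A_1,A_2,\dots$ that cover at least half of $A_0$. They satisfy
$$M(A_i)\subseteq z^LM+z^NE,\qquad|A_i|\ge e^{-\gamma_D}|A|, \tag{8}$$
where
$$\gamma_D=2\mu rN+\log(2J)=O\big(\kappa+\sqrt{\kappa N}\log N\big).$$
By Lemma 4 and the induction hypothesis, $\kappa=O(N^{1-c'})$ for every $c'<2^{2-D}/(r+1)$. So $\gamma_D$ has the required size.

It remains to show that some $A_i$ with $i\ge1$ can serve as $A^*$. Suppose instead that $\operatorname{ord}(\mathcal F,\langle A_i\rangle)<b$ for every $i\ge1$.

*Step 2: find a common core.* There are at most $N$ possible orders and $e^\alpha$ possible cores. So we can select clusters that share the same order $b'<b$ and the same core $M'=M(A_i)^\circ$, and whose union $A'$ satisfies
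$$|A'|\ge|A_0|/(2Ne^\alpha).$$
By Lemma 4(b), each selected $A_i$ has a subset of relative size at least $e^{-\alpha}$ inside one coset of $M'$. By (7),
$$z^\ell M(A_i)\subseteq M'\subseteq M(A_i). \tag{9}$$

*Step 3: apply the induction hypothesis to derivatives.* Let $\mathcal G$ consist of the polynomials $\xi\mapsto\nabla f(\xi)\cdot y$ with $f\in\mathcal F$ and $y\in M'$. They have degree at most $D-1$. By (6) and (9), $\operatorname{ord}(\mathcal G,A')\ge b'$.

The induction hypothesis gives $A''\subseteq A'$ with $|A''|\ge e^{-\kappa}|A_0|$ and $\operatorname{ord}(\mathcal G,\langle A''\rangle)\ge b'$. By (7), $\langle A''\rangle$ contains $x''+z^\ell M$ for any $x''\in A''$. Apply (6) on this coset and rescale each homogeneous term. This gives
$$\operatorname{ord}(\mathcal G,\langle A_0\rangle)\ge b'-(D-1)\ell. \tag{10}$$

*Step 4: the nonlinear terms are negligible.* Fix a selected $A_i$, a point $x\in A_i$, a polynomial $f\in\mathcal F$, and $y\in M(A_i)$. Put $g(\xi)=\nabla f(\xi)\cdot y$. By (9), $z^\ell g\in\mathcal G$. So (10) gives
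$$\operatorname{ord}(g,x+M)\ge b'-D\ell.$$
By (8), $y\equiv z^Lm\pmod{z^N}$ for some $m\in M$. Differentiating $f(x+ty)$ in $t$ shows that, for $k\ge2$,
$$kf_k(x;y)=g_{k-1}(x;y)\equiv z^{(k-1)L}g_{k-1}(x;m)\pmod{z^N}.$$
By (6), the right side has order at least $L+b'-D\ell=b'+1$. Since $b'+1\le b\le N$, we conclude that
$$f(x+y)\equiv\nabla f(x)\cdot y\pmod{z^{b'+1}}\qquad\text{for all }y\in M(A_i).$$

The right side is $\mathbb Q[z]$-linear in $y$. It vanishes modulo $z^{b'+1}$ for $y\in A_i-x$, because the left side does. It also vanishes for $y\in z^NE$. These vectors generate $M(A_i)$, so both sides vanish on all of $M(A_i)$. Hence $\operatorname{ord}(\mathcal F,\langle A_i\rangle)\ge b'+1$, contradicting the choice of $b'$. ∎

We now prove Theorem 1. Expand the symbols of $\mathcal A$ in a $\mathbb Z$-basis of the group they generate. Each signal becomes $k$ polynomials with bounded integer coefficients. Pull $X$ back along the resulting linear map $\mathbb K^{rk}\to\mathbb K^r$. Degrees do not increase, and affine subspaces of the pullback map to affine subspaces of $X$.

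Renaming $rk$ as $r$, it therefore suffices to cover a nonempty set $A\subseteq X\cap E_{\mathbb Z}\cap E_n$ with bounded coefficients. Note that $\log|A|=O(n)$.

Put $Q=\binom{r+D}{D}$. The polynomials of degree at most $D$ that vanish on $A$ form the solution space of a linear system in $Q$ unknowns. The entries of this system lie in $\mathbb Z[z]$ and have degree less than $Dn$. By Cramer's rule, the solution space over $\mathbb K$ has a basis $\mathcal F$ whose coefficients lie in $\mathbb Z[z]$ and have degree at most $QDn$. Every defining equation of $X$ is a $\mathbb K$-linear combination of members of $\mathcal F$.

Take $b=N=(Q+1)Dn$. Then $A$ is short for a fixed $K$, and Lemma 5 gives a subset $A^*=\{x_0,x_1,\dots\}$. For $f\in\mathcal F$ and rational $t_j$, the polynomial
$$f\Big(x_0+\sum_jt_j(x_j-x_0)\Big)$$
has order at least $N$ and degree less than $N$ in $z$. It is therefore zero. This is a polynomial identity in the $t_j$, so it also holds for $t_j\in\mathbb K$. Thus the affine $\mathbb K$-span of $A^*$ lies in $X$.

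Remove $A^*$ and repeat with the same $\mathcal F$. The set is exhausted after $O(ne^{\gamma_D})$ steps, which proves the bound.

Finally, suppose the equations are homogeneous. They then vanish at $\sum_jt_jx_j$ whenever $\sum_jt_j\ne0$, and hence for all $t_j$. So the linear span of $A^*$ also lies in $X$. ∎

## Appendix C: Proof of Proposition 1

Let $n=k^2$ and $u=1+z+\dots+z^{k-1}$. For each $g\in\mathcal B_k$, the point
$$\big(g(z)g(z^k),\ \ u(z)u(z^k),\ \ g(z)u(z^k),\ \ u(z)g(z^k)\big)$$
lies in $X\cap\mathcal B_n^4$. Take $g\ne\tilde g$ and put $h=g-\tilde g$. At the midpoint of the two corresponding points, $xy-x'y'$ equals
$$\tfrac14\,u(z)\,u(z^k)\,h(z)\,h(z^k)\ne0.$$
So no affine subspace contained in $X$ holds two of these $2^k$ points. ∎

## Appendix D: Proof of Lemma 1

Let $\mathcal E$ be the event in question. We may assume that it is nonempty, and then $\rho\ne0$ in both parts. Expand $\rho=z^v(w+O(z))$ with $w\in\mathbb C^r\setminus\{0\}$. Put $\mathcal T_t=\mathcal A$ if $0\le t+v<n$, and $\mathcal T_t=\{0\}$ otherwise.

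On $\mathcal E$, the coefficient of $z^t$ in $z^{-v}\rho s$ belongs to $\mathcal T_t$. For $t<n$, this coefficient is $w\cdot s[t]$ plus a function of the *past* $s[0],\dots,s[t-1]$.

Suppose $w$ has two nonzero entries $w_i,w_j$. Then $|w_i\mathcal A+w_j\mathcal A|\ge2|\mathcal A|-1>|\mathcal T_t|$. Each time step thus fails with conditional probability at least $p^2$, and $\Pr(\mathcal E)\le(1-p^2)^n$. This suffices for both parts, with $p=1/2$ in (a).

Now suppose $w=ae_j$. In part (a), the lowest term $as_j[0]z^v$ of $\rho s$ is nonzero, which forces $v=0$ and $a=\pm1$. In both parts, the hypothesis on $\rho$ then lets us write
$$z^{-v}\rho s=as_j+Z,\qquad Z=z^d\big(w'+O(z)\big)s,\qquad d\ge1,\quad w'\ne0.$$
The past at time $t$ determines $Z[t],\dots,Z[t+d-1]$. Also, $Z[t+d]$ is $w'\cdot s[t]$ plus a function of the past. Let $I_t$ be the indicator of $as_j[t]+Z[t]\in\mathcal T_t$.

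We will choose weights $\phi_t:\mathbb C\to[0,1]$ such that $\phi_t(Z[t])=1$ on $\mathcal E$ for all $t\ge n$, and
$$\mathbb E\big[I_t\,\phi_{t+d}(Z[t+d])\mid\text{past}\big]\le\theta_t\,\phi_t(Z[t])\qquad(0\le t<n). \tag{11}$$
Given such weights, define
$$Y_t=\prod_{\tau<t}I_\tau\ \prod_{\tau=t}^{t+d-1}\phi_\tau(Z[\tau]).$$
Then $Y_0\le1$, $\mathbb EY_{t+1}\le\theta_t\,\mathbb EY_t$, and $Y_n=1$ on $\mathcal E$. Hence $\Pr(\mathcal E)\le\prod_{t<n}\theta_t$.

*Part (a).* Use a single weight $\phi$, with $\phi(0)=1$, $\phi(\pm2)=\beta$, and $\phi=0$ elsewhere. On $\mathcal E$ we have $Z[t]=0$ for $t\ge n$, as required. The conditional mean of $I_t$ is $1$ if $Z[t]=0$, is $1/2$ if $Z[t]=\pm2$, and is $0$ otherwise. We check (11) with $\theta_t=3/4$ in two cases.

- Suppose $w'_i\ne0$ for some $i\ne j$. Take $\beta=1/2$. The two values of $s_i[t]$ leave $I_t$ unchanged and give distinct values of $Z[t+d]$. Their mean weight is at most $3/4$, which gives (11).
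- Otherwise $w'=a'e_j$. On $\mathcal E$, the nonzero number $Z[d]=a's_j[0]$ lies in $\{0,\pm2\}$, so $a'=\pm2$. Take $\beta=3/4$. If $Z[t]=0$, the two values of $Z[t+d]$ differ by $4$, so their mean weight is at most $3/4$. If $Z[t]=\pm2$, the left side of (11) is at most $1/2<(3/4)^2$. For other values of $Z[t]$, it is zero.

*Part (b).* If $v\le-n/2$, then $\mathcal T_t=\{0\}$ for all $t<n/2$, and $\Pr(\mathcal E)\le(1-p)^{n/2}$. Assume therefore that $v>-n/2$. Call $t$ *exceptional* if $n\le t<n-v$. There are fewer than $n/2$ exceptional indices.

For $t<n$, at most one number $\zeta_t$ satisfies $a\mathcal A+\zeta_t\subseteq\mathcal T_t$. Indeed, the inclusion forces equality, and no nonzero translation preserves a nonempty finite set. Put $\zeta_t=0$ if there is no such number, and also for $t\ge n$.

For exceptional $t$, set $\phi_t\equiv1$. For all other $t$, set $\phi_t(\zeta_t)=1$ and $\phi_t=1-p/2$ elsewhere. The requirement for $t\ge n$ then holds.

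If $Z[t]\ne\zeta_t$, the left side of (11) is at most $1-p\le(1-p^2/2)(1-p/2)$. If $Z[t]=\zeta_t$ and $t+d$ is not exceptional, then $Z[t+d]\ne\zeta_{t+d}$ with conditional probability at least $p$. The left side is then at most $1-p^2/2$.

Thus (11) holds with $\theta_t=1-p^2/2$ for at least $n/2$ indices, and with $\theta_t=1$ for the rest. ∎

## Appendix E: Proofs of Theorems 2 and 3

For a constant $\lambda$, apply Theorem 1 with $D=2$ to
$$X_\lambda=\{(s,s')\in\mathbb K^{2r}:S(s)=\lambda S(s')\}.$$
Its points in $\mathcal A_n^{2r}$ are covered by at most $\exp(Cn^{1-c})$ linear subspaces $V\subseteq X_\lambda$, with constants independent of $S$ and $\lambda$. For $\mathcal A=\mathcal B$, any $c<1/(4r+2)$ is allowed. Each $V$ is of one of two kinds.

*The projection of $V$ to $s$ is not onto.* Its image then satisfies a nontrivial linear equation, which determines one signal from the others. A random $s$ lies in the image with probability at most $(1-p)^n$. For Bernoulli inputs this is $2^{-n}$.

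*The projection is onto.* Choose a matrix $T$ over $\mathbb K$ with $(s,Ts)\in V$ for all $s$. Then $S=\lambda S\circ T$, so $\lambda\ne0$. If $Tu=0$, then $S(s+u)=S(s)$ for all $s$, and (3) gives $u=0$. Hence $T$ is invertible. If $(0,u)\in V$, then $S(Ts+u)=S(Ts)$ for all $s$, and again $u=0$. Therefore $V$ is the graph of $T$.

*Proof of Theorem 3.* Take $\lambda=1$. If every row of $T$ has the form $az^ve_j$, then the invertible matrix $T$ is a permutation, scaling and delay that preserves $S$. Otherwise, Lemma 1(b) applied to one row gives
$$\Pr(Ts\in\mathcal A_n^r)\le(1-p^2/2)^{n/2}.$$
A union bound over the subspaces completes the proof. ∎

*Proof of Theorem 2.* Each coefficient of $S(s)$ is a linear combination of the finitely many coefficients of the $h_{ijk}$, with integer weights in $[-n,n]$. All such coefficients thus lie in one set of size $n^{O(1)}$. If $S(s)=0$, then $\lambda=0$ witnesses that $s$ is not identifiable. Otherwise, any witnessing gain is a ratio of two elements of that set. So only $n^{O(1)}$ gains $\lambda\ge0$ need to be considered.

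Fix one of them. If every row of $T$ is of the form $\pm e_j$, then $T$ is a signed permutation and has some finite order $m$. Then $S=\lambda^mS$, so $\lambda=1$ and $T\in G_S$. Such a subspace contains no witness. For every other $T$, Lemma 1(a) gives
$$\Pr(Ts\in\mathcal B_n^r)\le(3/4)^n.$$
A union bound over gains and subspaces completes the proof. ∎

## Appendix F: Proof of Theorem 4

If $y_1$ and $y_2$ are both nonzero, then $S_*(\cdot,y)$ is injective. If $x_2$ and $x_4$ are both nonzero, then $S_*(x,\cdot)$ is injective. This proves nondegeneracy.

The restricted rank one null space of [1] consists of the matrices $\lambda xy^T-\lambda'x'y'^T$ of rank at most one that the lifted map annihilates. Here $x,y,x',y'$ are stacked sign vectors and $\lambda,\lambda'$ are real. Rank at most one forces $\lambda\lambda'=0$, or $x'=\pm x$, or $y'=\pm y$. In each case the matrix is an outer product with a sign vector as one factor. The injectivity just noted shows that it is annihilated only if it is zero.

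An element of $G_{S_*}$ preserves each of the four products. The only common factor of the first two is $y_1$, and the only common factor of the last two is $y_2$. It follows that every variable is fixed up to sign. The fourth product forces equal signs on $x_1,x_2,x_3,y_2$, and the others force the same sign on $y_1,x_4$. So $G_{S_*}=\{\pm I\}$.

Now put
$$x'=\big(-(x_1+x_2+x_3),\ x_2,\ x_3,\ -x_4\big),\qquad y'=(y_1,\,-y_2).$$
Since $2x_1'+x_2'+x_3'=-(2x_1+x_2+x_3)$, we have $S_*(x',y')=S_*(x,y)$. Also $y'\ne\pm y$. The new input consists of sign signals exactly when $x_1[t],x_2[t],x_3[t]$ are not all equal at any time $t<n$. This event has probability $(3/4)^n$, and on it the input is not identifiable.

For larger $r_1$ and $r_2$, append the outputs $x_iy_1$ for $i>4$ and $x_2y_j$ for $j>2$. Leave the new signals unchanged in $(x',y')$. Every step above remains valid. ∎
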